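\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bn}{\boldsymbol{\nu}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\loss}{\ell^{(n)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the error bound for the\\ network-constrained Weibull AFT estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the finite sample error bound of Angelini, De Canditiis, De Feis and Iuliano for AFTNet, the Weibull accelerated failure time (AFT) estimator with LASSO and graph Laplacian penalties. The score is a power series in the data, so Hoeffding's inequality for monomials controls it at all parameters whose scale is not too small. A monotonicity property of the likelihood reduces the remaining parameters to that case. The proof needs no concentration of the Hessian, no net and no empirical process theory. It covers all stationary points under the original assumptions and gives a slightly smaller bound.
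\end{abstract}

\section{Introduction}

Genomic survival studies often record many more genes than patients, together with a network of known interactions among the genes. A common way to use this information is to add a quadratic Laplacian term to the LASSO penalty, as \citet{lili} did for linear regression and \citet{sun} for the Cox model. \citet{aftnet} introduced the corresponding estimator for the Weibull accelerated failure time (AFT) model, called AFTNet. Its objective is not convex, because the scale $\sigma$ is unknown. Their main theorem bounds the Euclidean error of every stationary point.

Their proof follows \citet{loh} and \citet{reeder}. It derives restricted strong convexity from concentration of the Hessian on a net and a Lipschitz estimate between the points of the net. A second concentration argument treats the score at the true parameter, and Lemma~5 of \citet{loh} treats the penalty. Two further points need attention along this route (we refer throughout to the arXiv version). The net covers one fixed segment, while the conclusion is used in a direction that depends on the data. Moreover, the Hessian entries are treated as bounded, which fails as $\sigma\downarrow0$.

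An alternative is to use the curvature of the population loss only, and to compare the sample and population gradients. \citet{mei} developed this approach for losses with bounded gradient whose directional derivative depends on the parameter through one linear form. \citet{elsener} obtained general oracle inequalities from an empirical process condition, to be verified in each model. \citet{foster} bounded gradient deviations through Rademacher complexities and contraction. We borrow the deterministic outline of these works. The difficulty then lies in making the comparison uniform, and in the unbounded Weibull score near $\sigma=0$.

In this paper, we settle both points by elementary means. First, we take a union bound over monomials in the data. The resulting event does not involve the parameter, so uniformity is automatic. Expanding a nonlinear function of a linear predictor into monomials is a familiar device in learning theory, see \citet{shalev}. Second, when a stationary point has a small scale, we pass to the midpoint between it and the true parameter. Such a step is standard for convex losses \citep{buhlmann}. Here it rests on a two-line computation, which restates the classical concavity of the log-likelihood in $(\bb/\sigma,1/\sigma)$ \citep{burridge,pratt}. Our contribution is the combination of these ideas into a complete proof that quotes only Hoeffding's inequality.

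Section~\ref{sec:background} recalls the model. Section~\ref{sec:inference} defines the estimator and proves the error bound, and Section~\ref{sec:conclusions} concludes. The two lemmas are proved in the Appendix.

\section{Mathematical background}\label{sec:background}

In the Weibull AFT model, the survival time of a subject with covariates $\bx_i\in\R^p$ satisfies $\log T_i=\bx_i^\top\bb+\sigma\xi_i$, where $\xi_i$ has survival function $\exp(-\exp(u))$. Under right censoring at time $C_i$, we observe $y_i=\min(\log T_i,\log C_i)$ and $\delta_i=\mathbf 1\{T_i\le C_i\}$. The triples $(\bx_i,y_i,\delta_i)$, $i=1,\ldots,n$, are independent, and the covariates may be fixed or random.

For $\bt=(\bb^\top,\sigma)^\top\in\R^p\times(0,\infty)$, put
\[
e_i=\frac{y_i-\bx_i^\top\bb}{\sigma},\qquad a_i=\exp(e_i)-\delta_i .
\]
The averaged negative log-likelihood, up to an additive constant, and its gradient are
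\begin{equation}\label{eq:loss}
\loss(\bt)=\frac1n\sum_{i=1}^n\bigl[\delta_i\log\sigma-\delta_ie_i+\exp(e_i)\bigr],
\qquad
\nabla\loss(\bt)=-\frac1{n\sigma}\sum_{i=1}^n\begin{pmatrix}a_i\bx_i\\ a_ie_i-\delta_i\end{pmatrix}.
\end{equation}

\section{Inference}\label{sec:inference}

Let $\bL\succeq0$ be a symmetric $p\times p$ matrix, such as the Laplacian of the gene network, and let $\lambda>0$ and $\alpha\in[0,1]$. AFTNet minimizes $\loss+\mathcal P_{\lambda,\alpha}$ over $\Theta$, where
\[
\mathcal P_{\lambda,\alpha}(\bt)=\lambda\alpha\|\bb\|_1+\lambda(1-\alpha)\bb^\top\bL\bb,
\qquad
\Theta=\{\bt:\ \|\bt\|_1\le R,\ \sigma>0\}.
\]
A point $\hat\bt\in\Theta$ is \emph{stationary} if
\begin{equation}\label{eq:foc}
\langle\nabla\loss(\hat\bt)+\nabla\mathcal P_{\lambda,\alpha}(\hat\bt),\,\bt-\hat\bt\rangle\ge0
\qquad\text{for all }\bt\in\Theta .
\end{equation}
Here $\nabla\mathcal P_{\lambda,\alpha}(\hat\bt)$ denotes some subgradient. Its last coordinate is zero, and its first $p$ coordinates are $\lambda\alpha\bz+2\lambda(1-\alpha)\bL\hat\bb$, with $|z_j|\le1$ and $z_j\hat\beta_j=|\hat\beta_j|$. Every local minimizer is stationary.

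\subsection{Theoretical properties}

We work under the assumptions of \citet{aftnet}.

\begin{assumption}[Bounded data]\label{as:data}
$|y_i|\le\tau_y$ and $|x_{ij}|\le\tau_x$ for all $i,j$.
\end{assumption}

\begin{assumption}[True parameter]\label{as:truth}
The population minimizer $\bt^*=({\bb^*}^\top,\sigma^*)^\top$ lies in $\Theta$ and satisfies $\E[\nabla\loss(\bt^*)]=0$. The vector $\bb^*$ has $s$ nonzero entries.
\end{assumption}

\begin{assumption}[Population curvature]\label{as:curv}
There is $\gamma>0$ such that $\lambda_{\min}(\E[\nabla^2\loss(\bt)])\ge\gamma$ whenever $\|\bt-\bt^*\|_2\le2R$ and $\sigma>0$.
\end{assumption}

Fix a failure probability $\varepsilon\in(0,1)$ and set
\[
r=\sqrt{\frac{\log(3(p+2)/\varepsilon)}{2n}} .
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:data}--\ref{as:curv} hold. There is a constant $\tau$, depending only on $\tau_x,\tau_y,R,\sigma^*$, such that if $\lambda\alpha\ge4\tau Rr$ then, with probability at least $1-\varepsilon$, every stationary point satisfies
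\begin{equation}\label{eq:main}
\|\hat\bt-\bt^*\|_2
\le\frac{\frac54\lambda\alpha\sqrt{s+1}+2\lambda(1-\alpha)\|\bL\bb^*\|_2}{\gamma}
\le\frac{\frac32\lambda\alpha\sqrt{s+1}+2\lambda(1-\alpha)R\lambda_{\max}(\bL)}{\gamma}.
\end{equation}
\end{theorem}

The last expression is the bound in Theorem~1 of \citet{aftnet}. There, the choice of $\lambda$ is made in Lemma~2, which requires $\lambda\alpha\ge4\tau R\sqrt{\log(n(p+1))/n}$ for an unspecified constant $\tau$. For $n\ge2$, our condition takes exactly this form when $\varepsilon=3(p+2)/(n(p+1))^2$.

The proof uses two lemmas. The first concerns the convex set
\[
\Theta_0=\{\bt\in\Theta:\ \sigma\ge\sigma^*/2\},
\]
and the second handles stationary points outside it.

\begin{lemma}[Uniform gradient bound]\label{lem:grad}
Under Assumption \ref{as:data}, there is a constant $K$, depending only on $\tau_x,\tau_y,R,\sigma^*$, such that, with probability at least $1-\varepsilon$,
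\[
\|\nabla\loss(\bt)-\E[\nabla\loss(\bt)]\|_\infty\le Kr\qquad\text{for all }\bt\in\Theta_0 .
\]
\end{lemma}

\begin{lemma}[Monotone weighted slope]\label{lem:mono}
Let $\bt_t=\bt^*+t\bn$, $0\le t\le1$, be a segment in $\Theta$. Let $\sigma_t$ be the last coordinate of $\bt_t$, and let $g(t)=\loss(\bt_t)$. Then $\sigma_t^2g'(t)$ is nondecreasing.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\tau=2K/\sigma^*$ and write $\eta=Kr$. The condition on $\lambda$ and the inequality $\sigma^*\le R$ give
\begin{equation}\label{eq:eta}
\eta\le\frac{\lambda\alpha\sigma^*}{8R}\le\frac{\lambda\alpha}{8}.
\end{equation}
Work on the event of Lemma~\ref{lem:grad}. Let $\hat\bt$ be stationary, put $\bn=\hat\bt-\bt^*$, and use the notation of Lemma~\ref{lem:mono}. We may suppose that $\gamma\|\bn\|_2>\lambda\alpha$, since otherwise the first inequality in Eq.~\eqref{eq:main} is immediate. We bound $g'(1)=\langle\nabla\loss(\hat\bt),\bn\rangle$ from both sides.

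\emph{Lower bound.} Consider the nonrandom function $G(\bt)=\E[\nabla\loss(\bt)]$. It vanishes at $\bt^*$, and its Jacobian is $\E[\nabla^2\loss(\bt)]$ because the data are bounded. Integrating Assumption~\ref{as:curv} along segments gives $\langle G(\bt),\bt-\bt^*\rangle\ge\gamma\|\bt-\bt^*\|_2^2$ for all $\bt\in\Theta_0$. Hence, by Lemma~\ref{lem:grad},
\begin{equation}\label{eq:slope}
g'(t)\ge t\gamma\|\bn\|_2^2-\eta\|\bn\|_1\qquad\text{whenever }0<t\le1\text{ and }\sigma_t\ge\sigma^*/2 .
\end{equation}
We claim that
\begin{equation}\label{eq:lower}
g'(1)\ge\gamma\|\bn\|_2^2-2\eta\|\bn\|_1 .
\end{equation}
If $\hat\sigma\ge\sigma^*/2$, take $t=1$ in Eq.~\eqref{eq:slope}. Otherwise $\|\bn\|_2>\sigma^*/2$, and we take $t=\frac12$, which is allowed because $\sigma_{1/2}=(\sigma^*+\hat\sigma)/2$. With $\|\bn\|_1\le2R$ and Eq.~\eqref{eq:eta}, this gives
\[
2g'(\tfrac12)\ge\gamma\|\bn\|_2^2-2\eta\|\bn\|_1>\tfrac12\lambda\alpha\sigma^*-4R\eta\ge0 .
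\]
Thus $g'(\frac12)$ is positive. As $\sigma_{1/2}>\frac32\hat\sigma$, Lemma~\ref{lem:mono} yields $g'(1)\ge\frac94g'(\frac12)\ge2g'(\frac12)$, and Eq.~\eqref{eq:lower} follows.

\emph{Upper bound.} Let $S$ be the support of $\bt^*$. It contains the scale coordinate and has $s+1$ elements. For $j\notin S$ we have $\nu_j=\hat\beta_j$, so $z_j\nu_j=|\nu_j|$. Since $\bL\succeq0$, we also have $\langle\bL\hat\bb,\hat\bb-\bb^*\rangle\ge\langle\bL\bb^*,\hat\bb-\bb^*\rangle$. Therefore Eq.~\eqref{eq:foc} at $\bt=\bt^*$ gives
\begin{equation}\label{eq:upper}
g'(1)\le\lambda\alpha\bigl(\|\bn_S\|_1-\|\bn_{S^c}\|_1\bigr)+2\lambda(1-\alpha)\|\bL\bb^*\|_2\|\bn\|_2 .
\end{equation}

Combining Eqs.~\eqref{eq:lower} and \eqref{eq:upper} with $2\eta\le\lambda\alpha/4$, we obtain
\[
\gamma\|\bn\|_2^2\le\tfrac54\lambda\alpha\|\bn_S\|_1+2\lambda(1-\alpha)\|\bL\bb^*\|_2\|\bn\|_2 .
\]
The first inequality in Eq.~\eqref{eq:main} now follows from $\|\bn_S\|_1\le\sqrt{s+1}\,\|\bn\|_2$. The second follows from $\|\bL\bb^*\|_2\le R\lambda_{\max}(\bL)$.
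\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have derived the AFTNet error bound from one union bound and one monotonicity property, with no condition on the sample size and no lower bound on $\hat\sigma$. The proof uses Assumption~\ref{as:curv} only on $\Theta_0$. Its event does not depend on $\lambda$, $\alpha$ or $\bL$, so these may be chosen from the data, provided $\lambda\alpha\ge4\tau Rr$. The network enters the first bound in Eq.~\eqref{eq:main} only through $\bL\bb^*$, as it does for least squares in \citet{hebiri}.

The constant $\tau$ is explicit but grows exponentially in $R/\sigma^*$, as does the range of the Hessian entries behind the original constant. The condition on $\lambda$ therefore describes a rate and is not a practical tuning rule. Improving this dependence is a natural next question.

\section*{Appendix \textit{(Proofs of the lemmas)}}

\begin{proposition}[\citealp{hoeffding}]\label{prop:hoeffding}
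If $Z_1,\ldots,Z_n$ are independent and $|Z_i|\le b$, then for every $r>0$,
\[
\mathbb P\Bigl(\Bigl|\frac1n\sum_{i=1}^n(Z_i-\E Z_i)\Bigr|>r\Bigr)\le2\exp\Bigl(-\frac{nr^2}{2b^2}\Bigr).
\]
\end{proposition}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:grad}}]
Let $M=2\max\{1,\tau_x,\tau_y\}$, so that $\bw_i=(\bx_i,y_i,\delta_i)/M$ lies in the cube $[-\frac12,\frac12]^{p+2}$. For a function $f$ on this cube, put
\[
D(f)=\frac1n\sum_{i=1}^n\bigl(f(\bw_i)-\E f(\bw_i)\bigr).
\]
There are at most $(p+2)^k$ monomials $m(\bw)=w_{j_1}\cdots w_{j_k}$ of degree $k\ge1$, and each is bounded by $2^{-k}$ in absolute value. By Proposition~\ref{prop:hoeffding} and $4^k\ge4k$,
\[
\mathbb P\bigl(|D(m)|>r\text{ for some monomial }m\bigr)
\le2\sum_{k\ge1}(p+2)^k\exp(-2knr^2)=2\sum_{k\ge1}\Bigl(\frac\varepsilon3\Bigr)^k\le\varepsilon .
\]
For a power series $f$ in $\bw$, let $N(f)$ be the sum of the absolute values of its coefficients. If $N(f)<\infty$, the series converges uniformly on the cube, so $D$ can be applied term by term. Since $D(1)=0$, outside the event above we have
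\begin{equation}\label{eq:series}
|D(f)|\le rN(f)\qquad\text{for all such }f\text{ simultaneously}.
\end{equation}

Now let $\bt\in\Theta_0$, and view $x_j$, $\delta$, $e=(y-\bx^\top\bb)/\sigma$ and $a=\exp(e)-\delta$ as power series in $\bw=(\bx,y,\delta)/M$. Then
\[
N(x_j)=N(\delta)=M,\qquad N(e)=\frac{M(1+\|\bb\|_1)}{\sigma}\le B:=\frac{2M(1+R)}{\sigma^*}.
\]
The norm $N$ satisfies $N(fh)\le N(f)N(h)$. Hence $N(a)\le\exp(B)+M$, and both $N(ax_j)$ and $N(ae-\delta)$ are at most $(B+M)(\exp(B)+M)$. By Eq.~\eqref{eq:loss}, the coordinates of $\nabla\loss(\bt)-\E[\nabla\loss(\bt)]$ are $-D(ax_j)/\sigma$ and $-D(ae-\delta)/\sigma$. So Eq.~\eqref{eq:series} proves the lemma with
\[
K=\frac{2}{\sigma^*}(B+M)(\exp(B)+M).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:mono}}]
Along the segment, $e_i$ is an affine function of $t$ divided by $\sigma_t=\sigma^*+t\nu_{p+1}$. Hence $e_i'(t)=c_i/\sigma_t^2$ for some $c_i$ that does not depend on $t$. By Eq.~\eqref{eq:loss},
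\begin{align*}
\sigma_t^2g'(t)&=\frac1n\sum_{i=1}^n\bigl[\delta_i\nu_{p+1}\sigma_t+c_i(\exp(e_i)-\delta_i)\bigr],\\
\bigl(\sigma_t^2g'(t)\bigr)'&=\frac1n\sum_{i=1}^n\bigl[\delta_i\nu_{p+1}^2+c_i^2\exp(e_i)/\sigma_t^2\bigr]\ge0.\qedhere
\end{align*}
\end{proof}

\begin{thebibliography}{99}

\bibitem[Angelini et al.(2024)]{aftnet}
Angelini, C., De Canditiis, D., De Feis, I., Iuliano, A. (2024). A network-constrain Weibull AFT model for biomarkers discovery. \textit{Biometrical Journal}. Preprint: arXiv:2402.18242.

\bibitem[B\"uhlmann and van de Geer(2011)]{buhlmann}
B\"uhlmann, P. and van de Geer, S. (2011). \textit{Statistics for High-Dimensional Data}. Springer.

\bibitem[Burridge(1981)]{burridge}
Burridge, J. (1981). A note on maximum likelihood estimation for regression models using grouped data. \textit{Journal of the Royal Statistical Society, Series B}, 43, 41--45.

\bibitem[Elsener and van de Geer(2019)]{elsener}
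Elsener, A. and van de Geer, S. (2019). Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators. \textit{IEEE Transactions on Information Theory}, 65. arXiv:1802.09733.

\bibitem[Foster et al.(2018)]{foster}
Foster, D. J., Sekhari, A., Sridharan, K. (2018). Uniform convergence of gradients for non-convex learning and optimization. \textit{Advances in Neural Information Processing Systems}, 31. arXiv:1810.11059.

\bibitem[Hebiri and van de Geer(2011)]{hebiri}
Hebiri, M. and van de Geer, S. (2011). The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods. \textit{Electronic Journal of Statistics}, 5, 1184--1226.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association}, 58, 13--30.

\bibitem[Li and Li(2010)]{lili}
Li, C. and Li, H. (2010). Variable selection and regression analysis for graph-structured covariates with an application to genomics. \textit{Annals of Applied Statistics}, 4, 1498--1516.

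\bibitem[Loh and Wainwright(2015)]{loh}
Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. \textit{Journal of Machine Learning Research}, 16, 559--616.

\bibitem[Mei et al.(2018)]{mei}
Mei, S., Bai, Y., Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \textit{Annals of Statistics}, 46, 2747--2774.

\bibitem[Pratt(1981)]{pratt}
Pratt, J. W. (1981). Concavity of the log likelihood. \textit{Journal of the American Statistical Association}, 76, 103--106.

\bibitem[Reeder et al.(2023)]{reeder}
Reeder, H. T., Lu, J., Haneuse, S. (2023). Penalized estimation of frailty-based illness--death models for semi-competing risks. \textit{Biometrics}, 79, 1657--1669.

\bibitem[Shalev-Shwartz et al.(2011)]{shalev}
Shalev-Shwartz, S., Shamir, O., Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. \textit{SIAM Journal on Computing}, 40, 1623--1646.

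\bibitem[Sun et al.(2014)]{sun}
Sun, H., Lin, W., Feng, R., Li, H. (2014). Network-regularized high-dimensional Cox regression for analysis of genomic data. \textit{Statistica Sinica}, 24, 1433--1459.

\end{thebibliography}
\end{document}
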